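# Let Them Game: Abstention Bands and the Minimax Regret of Strategic Apple Tasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker often observes outcomes only for the agents she accepts, and these are the agents who have a reason to manipulate their features. Harris, Podimata and Wu formalized this problem as strategic apple tasting. Their $\sqrt T$ regret bound carries a factor exponential in the dimension $d$, and they asked whether learning from manipulated data could remove it. We show that it can, and we determine the minimax regret: it is $\min\{\sqrt{dT},T^{3/4}\}$ up to a factor $O(\log^2T)$, as it is for truthful agents. The upper bound holds for every known manipulation budget and for adaptively chosen contexts, and the algorithm runs in polynomial time. It places an abstention band around a randomized conic rejection region. The band cancels the effect of manipulation on decisions, and its shape makes manipulating agents preserve the directions of their true features. We also show that every algorithm that discards manipulated reports has regret $\Omega(d\sqrt T)$ for large $T$, so these reports are necessary for the optimal rate.

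## 1 Introduction

Lenders and employers improve their screening rules by watching the applicants they accept. When the rule is public, applicants can adjust their files to pass it. This leaves the decision maker with two incomplete kinds of data. A rejected applicant had nothing to gain from a false file, but produces no outcome. An accepted applicant produces an outcome, but the file attached to it may be false.

Harris, Podimata and Wu [1] modeled this situation by combining strategic classification [2] with one-sided, or apple tasting, feedback [3]. Rewards are linear in a true context in $\mathbb R^d$, and each agent can move its context by a distance $\delta$. For i.i.d. contexts with a density bounded below, they obtain regret
$$\tilde O\big(\min\{d^{5/2}(1-\delta)^{-d/2}\sqrt T,\ dT^{2/3}\}\big).$$
Against an oblivious adversary they obtain $\tilde O(T^{(d+1)/(d+2)})$ in exponential time. We know of no published improvement on these bounds. The exponential factor arises because their estimator uses only reports that are certainly unmanipulated. Their first open problem, "Unclean data", asks whether the other reports can remove this factor, or whether a lower bound shows that they do not help.

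Separately, Alkarmi, Huang and Liu [4] studied a principal who may abstain, in a one-shot game with a known distribution. Two of their observations are our starting point. An abstention band on the score, exactly as wide as the agents' reach, is crossed by the agents whose true score is positive and by no others [4, Sect. 4.1]. Also, nobody manipulates into a point that is not accepted, so the data seen there are genuine [4, Sect. 3.3]. For a linear score, this band amounts to the shifted threshold of [1,5].

Here we use the band as a tool for measurement. For a suitable curved score it still sorts the agents exactly, and the agents who cross it keep the directions of all but $O(\log T)$ dimensions of their context. What remains hidden is $O(\log T)$ scalars. We recover their contribution on average by randomizing the score. This gives two results.

1. A polynomial-time algorithm has expected regret $O(\min\{\sqrt{dT},T^{3/4}\}\log^2T)$ for adaptively chosen contexts, with no dependence on $\delta$. Up to logarithms, this is the optimal rate even for truthful agents [6,7,8]. It answers the question of [1].
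2. A principal who discards manipulated reports has regret $\Omega(d\sqrt T)$ for large $T$, even if she keeps every reward and may use any policy. The same bound holds for linear policies if manipulating agents break ties adversarially.

Our policies are nonlinear. The protocol of [1] allows this, although its algorithms are linear. Its authors note that nonlinear policies might improve the dependence on $d$, but that the agents' response to them may be hard to compute. For our policies the response has a closed form.

Several ingredients are borrowed. The deployed rule serves as an instrumental variable, as in [9]. Centering the randomization to cancel a baseline comes from [10,11], and estimating a derivative from one perturbed evaluation from [12]. The update is an online Newton step [13], which was combined with randomized bandit estimates in [14].

Section 2 sets up the game. Section 3 constructs the policy for one round. Section 4 gives the learning rule and the upper and lower bounds, and Section 5 lists what remains open. The longer proofs are in the appendices.

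## 2 Problem Formulation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Accepting an agent with true context $x$ gains the principal
$$v(x)=\langle\theta,x\rangle-r_0$$
over not accepting it. The vector $\theta\in\mathbb B$ is unknown. The principal knows $r_0\in[-1,1]$, the budget $\delta>0$, a noise level $\sigma$ and the horizon $T\ge2$. Round $t$ proceeds as follows.

1. An adversary picks a hidden context $x_t\in\mathbb B$ and a hidden baseline $b_t\in[-1,1]$. Both may depend on all earlier rounds.
2. Using fresh randomness, the principal publishes a closed acceptance set $A_t\subseteq\mathbb R^d$.
3. If $\operatorname{dist}(x_t,A_t)\le\delta$, the agent reports a nearest point $z_t$ of $A_t$, and $a_t=1$. Otherwise it reports $z_t=x_t$, and $a_t=0$.
4. The principal observes $z_t$, $a_t$ and the reward $y_t=b_t+a_tv(x_t)+\varepsilon_t$. Given everything that precedes it, $\varepsilon_t$ has mean zero and variance at most $\sigma^2$.

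Step 3 is the best response with lazy tiebreaking of [1]. As in the response formula used there, a report is not confined to $\mathbb B$. Step 3 also describes the agent of [4], who values acceptance at $1$ and pays $\|z-x\|^2/\delta^2$.

*Apple tasting* is the case where $b_t=r_0$, and $\varepsilon_t=0$ whenever $a_t=0$. The two-action bandit model of [1] is, after rescaling, the case $r_0=0$, $b_t=\langle\theta^{(0)},x_t\rangle$ and $\theta=\theta^{(1)}-\theta^{(0)}$.

The principal minimizes her expected *strategic regret*
$$R_T=\mathbb E\sum_{t=1}^T\big(\max\{v(x_t),0\}-a_tv(x_t)\big).$$
The benchmark is thus a principal who knows $\theta$ and faces truthful agents.

Throughout, we write
$$d_*=\min\{d,\sqrt T\},\qquad \ell=\ln(1+T^3),\qquad c=1/150,$$
and $\|u\|_V^2=u^\top Vu$. The standard normal density and distribution function are $\phi$ and $\Phi$.

## 3 Abstention for a Fixed Estimate

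This section concerns a single round. We first find scores for which manipulation is harmless, and then randomize among them.

### 3.1 Agent's Best Response

**Definition 3.1.** Let $P_1,\dots,P_q$ be orthogonal projections onto mutually orthogonal nonzero subspaces, and let $w$ be orthogonal to all these subspaces. A *conic score* with center $o$ and slopes $\alpha_i>0$ is a function
$$F(x)=f_0+\langle w,x-o\rangle+\sum_{i=1}^q\alpha_i\|P_i(x-o)\|.$$
Put $G=(\|w\|^2+\sum_i\alpha_i^2)^{1/2}$. The *band policy* of $F$ rejects a report $z$ if $F(z)<0$, abstains if $0\le F(z)<\delta G$, and accepts if $F(z)\ge\delta G$.

To the agent, abstention is the same as rejection. In the protocol of Section 2, the band policy is the set $A=\{F\ge\delta G\}$.

**Proposition 3.1.** *Suppose $P_i(x-o)\ne0$ for all $i$, and let $e_i(x)=P_i(x-o)/\|P_i(x-o)\|$. Under the band policy, an agent at $x$ is accepted if and only if $F(x)\ge0$. Its report $z$ is unique, lies outside the abstention band, and satisfies $e_i(z)=e_i(x)$ for all $i$.*

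*Proof.* If $G=0$, then $A$ is empty or all of $\mathbb R^d$, nobody moves, and the claims hold. Let $G>0$. By orthogonality and Cauchy–Schwarz, $F$ is $G$-Lipschitz. It is differentiable at $x$ with gradient $Gn$, where
$$n=\Big(w+\sum_i\alpha_ie_i(x)\Big)\Big/G$$
is a unit vector. For $\tau\ge0$,
$$P_i(x+\tau n-o)=\big(\|P_i(x-o)\|+\tau\alpha_i/G\big)e_i(x).$$
Moving along $n$ therefore preserves every $e_i$, and $F(x+\tau n)=F(x)+\tau G$. With the Lipschitz bound, this gives
$$\operatorname{dist}(x,A)=\tau^*:=\max\{\delta-F(x)/G,\,0\}.$$
This is at most $\delta$ exactly when $F(x)\ge0$.

Suppose $z\in A$ and $\|z-x\|=\tau^*>0$. Then $F$ grows at its maximal rate $G$ along the whole segment from $x$ to $z$, so the segment has direction $n$. An accepted agent thus reports $x+\tau^*n$. Any other agent stays at $x$, where $F<0$. ∎

The band is empty after the agents respond, so a cost of abstention would never be paid. The report does not reveal how far the agent moved, since every point of the segment gives the same report. It does reveal the directions $e_i(x)$.

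### 3.2 Principal's Randomized Score

Fix an estimate $\hat\theta\in\mathbb B$ and a symmetric matrix $V$ with
$$d_*I\preceq V\preceq d_*(1+T^3)I.\tag{1}$$
Obtain $M$ from $V^{-1/2}$ by rounding each eigenvalue up to an integer power of two. Then
$$V^{-1}\preceq M^2\preceq4V^{-1},\qquad M\preceq I,\tag{2}$$
and $M$ has at most $2+\frac12\log_2(1+T^3)$ eigenspaces.

The principal draws the following independently:

- $\xi\sim N(0,I_d)$ and $\beta\sim N(0,1)$;
- a center $o$, uniform on the sphere of radius $1/T$;
- a scale $\lambda\in[1,2T]$ with $\Pr(\lambda\ge u)=u^{-2}$ for $1\le u\le2T$;
- weights $\zeta_1,\zeta_2,\dots$ with density $p(\zeta)=30\zeta^2(1-\zeta)^2$ on $[0,1]$.

In each eigenspace $H$ of $M$, let $L_H$ be the span of the projections of $\hat\theta$ and $\xi$ onto $H$. Form a list $e_1(x),\dots,e_k(x)$ of unit vectors consisting of:

- the constant vector $e_1=Mo/\|Mo\|$;
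- a constant orthonormal basis of each $L_H$;
- for each nonzero $H\cap L_H^\perp$, with projection $P$, the radial direction $P(x-o)/\|P(x-o)\|$.

Each eigenspace contributes at most three vectors, so $k\le6\ell$. For fixed $x$, the radial directions are almost surely well defined because $o$ is random.

Set $\psi_1=\|Mo\|$ and $\psi_i(x)=\langle e_i(x),M(x-o)\rangle$ for $i\ge2$. Since $M$ acts as a scalar on each $H$,
$$\sum_{i=1}^k\psi_i(x)e_i(x)=Mx,\qquad\sum_{i=1}^k\psi_i(x)^2=\|Mo\|^2+\|M(x-o)\|^2.\tag{3}$$

With $S=-p'/p$, define the score and the *instrument*
$$F(x)=\langle\hat\theta,x\rangle-r_0+\lambda\Big(4\beta\langle\xi,Mx\rangle+\frac1{\sqrt k}\sum_{i=1}^k\zeta_i\psi_i(x)\Big),\tag{4}$$
$$Z(x)=\sqrt k\sum_{i=1}^kS(\zeta_i)e_i(x).\tag{5}$$

The score (4) is conic. Its linear part lies in $\bigoplus_HL_H$, and each radial $\psi_i$ is a positive multiple of $\|P(x-o)\|$. By Proposition 3.1, under its band policy we have almost surely
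$$a=\mathbf 1\{F(x)\ge0\},\qquad Z(z)=Z(x).\tag{6}$$
The principal can therefore evaluate the instrument at a true context that she has not seen.

For a context $x$, write
$$m=\langle\hat\theta,x\rangle-r_0,\qquad\omega=\|Mx\|,\qquad D=\max\{\omega,|m|\}.$$
These are the estimated gain, its uncertainty, and the larger of the two in absolute value. Also put
$$\hat h=\begin{cases}cD/\omega^2&\text{if }a=0,\ \omega\ge1/T\text{ and }\lambda\omega\ge|m|,\\0&\text{otherwise.}\end{cases}\tag{7}$$
This weight is observable, because $z=x$ when $a=0$.

**Proposition 3.2.** *For every fixed $x\in\mathbb B$:*

1. *$\mathbb E[\lambda Z(x)]=0$ and $\mathbb E\|\lambda Z(x)\|^2\le3000\,\ell^3$.*
2. *If $x\ne0$, then $\mathbb E[\lambda aZ(x)]=hMx$ for a scalar $h\ge0$.*
3. *If $\omega\ge1/T$, then $c^2/D\le\mathbb E\hat h\le c/D\le h$.*
4. *If $m\ne0$, then $\Pr(a\ne\mathbf 1\{m\ge0\})\le21\max\{\omega,1/T\}^2/m^2$.*

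The correlation between the instrument and the decision points exactly along $Mx$, and yet the instrument's second moment does not depend on $d$. This is possible because only $k$ scalars are estimated by randomization. The high-dimensional directions are read from the report.

## 4 The Principal's Optimal Regret

### 4.1 Learning from Manipulated Reports

Let $\Gamma=3000(9+\sigma^2)\ell^3$ and $\eta=\sqrt{d_*\ell/(\Gamma T)}\le1$. Start from $\hat\theta_1=0$ and $V_1=d_*I$. In round $t$ the principal does the following.

1. She draws the score (4) from $(\hat\theta_t,V_t)$ and publishes its band policy.
2. She observes $z_t,a_t,y_t$ and computes
$$Y_t=y_t+(1-a_t)\big(\langle\hat\theta_t,z_t\rangle-r_0\big),\qquad g_t=\lambda_tY_tM_t^{-1}Z_t(z_t).$$
3. With $\hat h_t$ from (7), she sets
$$V_{t+1}=V_t+\eta\hat h_tz_tz_t^\top,\qquad\hat\theta_{t+1}=\arg\min_{\vartheta\in\mathbb B}\big\|\vartheta-\hat\theta_t-\eta V_{t+1}^{-1}g_t\big\|_{V_{t+1}}.$$

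Since $D\le2$, we have $\hat h_t\le T^2$. Also $z_t\in\mathbb B$ whenever $\hat h_t>0$. Hence (1) holds in every round. The work per round is an eigendecomposition, elementary linear algebra, and a projection that reduces to one-dimensional root finding.

**Theorem 4.1.** *There is a universal constant $C$ such that, for all $d\ge1$, $T\ge2$, $\delta>0$ and every adversary, this algorithm satisfies*
$$R_T\le C(1+\sigma)\min\{\sqrt{dT},\,T^{3/4}\}\log^2T.$$

The quantity $Y_t$ fills in the missing gain of a rejected agent with the current estimate. If the estimate is correct, the mean of $Y_t$ does not depend on the decision, and $g_t$ has mean zero. Otherwise, the mean of $g_t$ is a weighted least-squares step at the true context. The matrix $V_t$ is built from rejected agents alone, who are truthful.

### 4.2 Comparison of Optimal Regret: Strategic vs. Non-Strategic

The next bound is of a standard kind [6,7]. We include a proof so that it covers our normalization and uniformly distributed contexts.

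**Theorem 4.2.** *Let $d\ge2$ and $T\ge4$, with apple tasting feedback and standard Gaussian noise. Every principal, even one who sees $x_t$ before deciding, has $R_T\ge\sqrt{d_*T}/600$ on some instance with i.i.d. contexts. If $T\ge d^2$, the contexts can be taken uniform on the unit sphere.*

Theorems 4.1 and 4.2 determine the minimax regret at unit noise up to a factor $O(\log^2T)$. Manipulation costs at most this factor, however large the budget.

### 4.3 The Regret Without Manipulated Reports

The algorithm reads manipulated reports only through $Z_t(z_t)$. We now show that some such use is necessary.

**Theorem 4.3.** *Let $d\ge3$, $0<\delta\le1$ and $T\ge4d^6/\delta^2$, with apple tasting feedback and standard Gaussian noise. In each of the following settings, every principal has $R_T\ge d\sqrt T/1000$ on some instance with i.i.d. contexts.*

*(a) Acceptance sets are arbitrary. When $z_t\ne x_t$, the principal learns this fact and the reward, but not $z_t$.*

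*(b) Acceptance sets are halfspaces (or $\emptyset$, or $\mathbb R^d$), and all reports are seen. An agent who must move to be accepted may choose any accepted point within its budget.*

By part (a), manipulated reports improve the optimal regret by a factor $\Omega(\sqrt d/\log^2T)$. Part (b) shows that agents can erase this advantage against linear policies if they need not minimize their effort. In both settings the accepted agents become indistinguishable, and the problem resembles a linear bandit on the ball, where regret $d\sqrt T$ is unavoidable [15].

## 5 Conclusion

Strategic apple tasting has minimax regret $\min\{\sqrt{dT},T^{3/4}\}$ up to logarithmic factors. An abstention band around a conic rejection region makes decisions immune to manipulation and keeps manipulated reports informative. No method that discards those reports attains the optimal rate. The upper bound is in expectation and uses a known budget, lazy tiebreaking and nonlinear policies. We do not determine whether halfspaces alone attain $\tilde O(\sqrt{dT})$ against lazy agents, or whether the rate survives an unknown budget.

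## A Supplementaries of Section 3

### A.1 Proof of Proposition 3.2

The density $p$ vanishes at both endpoints. For every continuously differentiable $f$ on $[0,1]$, integration by parts gives
$$\mathbb E[S(\zeta)f(\zeta)]=\mathbb Ef'(\zeta).\tag{8}$$
In particular $\mathbb ES(\zeta)=0$. Also $\mathbb ES(\zeta)^2=\int_0^1120(1-2\zeta)^2\,d\zeta=40$.

Let $B=k^{-1/2}\sum_i\zeta_i\psi_i(x)$ and $\bar\omega=\max\{\omega,1/T\}$. By (3), Cauchy–Schwarz and $\|Mo\|\le1/T$,
$$B^2\le\|Mo\|^2+\|M(x-o)\|^2\le5\bar\omega^2.\tag{9}$$

**Part 1.** Given $(\xi,o,\lambda)$, the vectors $e_i(x)$ are fixed, and the $S(\zeta_i)$ are independent and centered. So $Z(x)$ has conditional mean zero and conditional second moment $40k^2\le1440\ell^2$. The claim follows from $\mathbb E\lambda^2=1+2\ln(2T)\le2\ell$.

**Part 2.** Put $\gamma=4|\langle\xi,Mx\rangle|$, which is almost surely positive, and let $W=(m/\lambda+B)/\gamma$. By (4) and (6), averaging $a$ over $\beta$ alone gives $\Phi(W)$. Apply (8) to each $\zeta_i$, and then use (3):
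$$\mathbb E[aZ(x)\mid\xi,o,\lambda]=\sqrt k\sum_i\frac{\psi_i(x)}{\sqrt k\,\gamma}\,\mathbb E[\phi(W)\mid\xi,o,\lambda]\,e_i(x)=\frac{\mathbb E[\phi(W)\mid\xi,o,\lambda]}{\gamma}\,Mx.$$
The claim holds with $h=\mathbb E[\lambda\phi(W)/\gamma]$. This is finite, because the display gives $h\omega\le\mathbb E\|\lambda Z(x)\|$.

**Part 3.** Here $1\le D/\omega\le2T$. Since $\lambda\ge1$, the event $\lambda\omega\ge|m|$ equals the event $\lambda\ge D/\omega$, which has probability $\omega^2/D^2$. This gives $\mathbb E\hat h\le c/D$.

Let $\mathcal E$ be the event that $\lambda\ge D/\omega$ and $4\omega\le\gamma\le8\omega$. Since $2(\Phi(2)-\Phi(1))>1/4$, we have $\Pr(\mathcal E)\ge\omega^2/(4D^2)$. On $\mathcal E$, (9) gives $|W|\le(1+\sqrt5)/4<1$. The event $\mathcal E$ does not involve $\beta$. Therefore
$$h\ge\frac{\omega^2}{4D^2}\cdot\frac D\omega\cdot\frac{\phi(1)}{8\omega}=\frac{\phi(1)}{32D}\ge\frac cD,\qquad\mathbb E\hat h\ge\frac{cD}{\omega^2}\cdot\frac{\omega^2}{4D^2}\cdot\Phi(-1)\ge\frac{c^2}D.$$

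**Part 4.** Write $F(x)=m+\lambda N$ with $N=4\beta\langle\xi,Mx\rangle+B$. Since $\beta$ is centered and independent of the other draws, $\mathbb EN^2\le16\omega^2+5\bar\omega^2\le21\bar\omega^2$. The event in question implies $\lambda|N|\ge|m|$. Now $N$ is independent of $\lambda$, and $\Pr(\lambda\ge u)\le u^{-2}$ for every $u>0$. So the event has probability at most $\mathbb EN^2/m^2$. ∎

## B Supplementaries of Section 4

### B.1 Proof of Theorem 4.1

Let $\mathbb E_t$ condition on the earlier rounds and on $(x_t,b_t)$. Define
$$u_t=\theta-\hat\theta_t,\qquad\Delta_t=\langle u_t,x_t\rangle,\qquad\Psi_t=\|u_t\|_{V_t}^2.$$
The quantities $m_t,\omega_t,D_t,h_t$ refer to the true context $x_t$, with $h_t=0$ if $x_t=0$. Note that $v(x_t)=m_t+\Delta_t$. Let $\mathcal I=\{t:\omega_t\ge1/T\}$.

**The update direction.** We have
$$Y_t=b_t+m_t+a_t\Delta_t+\varepsilon_t,\qquad|b_t+m_t+a_t\Delta_t|\le3.$$
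By (6), $Z_t(z_t)=Z_t(x_t)$ almost surely. Parts 1 and 2 of Proposition 3.2, together with $M_t^{-1}V_t^{-1}M_t^{-1}\preceq I$, give
$$\mathbb E_tg_t=h_t\Delta_tx_t,\qquad\mathbb E_t\|g_t\|_{V_t^{-1}}^2\le\Gamma.\tag{10}$$
If $x_t=0$, the first identity holds because $\Delta_t=0$.

**The estimation errors.** Projection onto $\mathbb B$ in the $V_{t+1}$-norm does not increase the distance to $\theta$ in that norm. Also $V_{t+1}\succeq V_t$, and $z_t=x_t$ whenever $\hat h_t>0$. Hence
$$\Psi_{t+1}\le\|u_t-\eta V_{t+1}^{-1}g_t\|_{V_{t+1}}^2\le\Psi_t+\eta\hat h_t\Delta_t^2-2\eta\langle u_t,g_t\rangle+\eta^2\|g_t\|_{V_t^{-1}}^2.$$
By (10),
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta(2h_t-\mathbb E_t\hat h_t)\Delta_t^2+\eta^2\Gamma.$$
For $t\in\mathcal I$, the factor $2h_t-\mathbb E_t\hat h_t$ is at least $c/D_t$ by Part 3. For other $t$ it is nonnegative, since $\hat h_t=0$. Summing, and using $\Psi_1\le d_*$ and $\eta^2\Gamma T=d_*\ell$, we obtain
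$$\max_t\mathbb E\Psi_t\le2d_*\ell,\qquad\mathbb E\sum_{t\in\mathcal I}\frac{\Delta_t^2}{D_t}\le\frac{2d_*\ell}{c\eta}.\tag{11}$$

**The uncertainties.** By (2), the number $\eta\hat h_t\|x_t\|_{V_t^{-1}}^2$ lies between $\eta\hat h_t\omega_t^2/4$ and $\eta\hat h_t\omega_t^2\le2c<1$. The determinant lemma and the inequality $\ln(1+u)\ge u/2$ on $[0,1]$ give
$$\ln\det V_{t+1}-\ln\det V_t\ge\eta\hat h_t\omega_t^2/8.$$
By (1), the left sides sum to at most $d\ell$. Part 3 then yields $\mathbb E\sum_{t\in\mathcal I}\omega_t^2/D_t\le8d\ell/(c^2\eta)$. We use this when $d\le\sqrt T$.

When $d>\sqrt T$, (1) and (2) instead give $\omega_t^2/D_t\le\omega_t\le2T^{-1/4}$. In both cases,
$$\mathbb E\sum_{t\in\mathcal I}\frac{\omega_t^2}{D_t}\le\frac{8d_*\ell}{c^2\eta}+2\sqrt{d_*T}.\tag{12}$$

**The regret of one round.** Drop the index $t$, and let $r$ be the conditional expected regret of the round. There are two cases.

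- If $|\Delta|\ge|m|$, then $r\le|v(x)|\le2|\Delta|$.
- If $|\Delta|<|m|$, then $v(x)$ has the sign of $m$ and $|v(x)|\le2|m|$. Part 4 gives $r\le2|m|\min\{1,21\bar\omega^2/m^2\}$, where $\bar\omega=\max\{\omega,1/T\}$.

Suppose $t\in\mathcal I$. In the first case, $2|\Delta|\le2\Delta^2/D$ if $D=|m|$, and $2|\Delta|\le(\Delta^2+\omega^2)/D$ if $D=\omega$. In the second case, $r\le42\omega^2/D$ for either value of $D$. Thus
$$r\le\frac{2\Delta^2+42\omega^2}{D}.$$

Suppose $t\notin\mathcal I$. Then $|\Delta|\le\sqrt\Psi\,\|x\|_{V^{-1}}\le\sqrt\Psi/T$, and the bound in the second case is at most $2\sqrt{21}/T$. Thus $r\le(2\sqrt\Psi+10)/T$.

**Combining the bounds.** By (11), (12) and Jensen's inequality,
$$R_T\le\Big(\frac4c+\frac{336}{c^2}\Big)\frac{d_*\ell}\eta+84\sqrt{d_*T}+2\sqrt{2d_*\ell}+10.$$
Finally, $d_*\ell/\eta=\sqrt{d_*\ell\,\Gamma T}=O\big((1+\sigma)\ell^2\sqrt{d_*T}\big)$. ∎

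### B.2 Two Lemmas for the Lower Bounds

Take $r_0=0$, $n\ge1$ and $0<\kappa\le1$. For $s\in\{\pm1\}^n$, let
$$\theta^s=\kappa\big(s/\sqrt{2n},\ 1/\sqrt2\big)\in\mathbb R^{n+1},$$
so that $\|\theta^s\|=\kappa$. Let $s^i$ be $s$ with its $i$th sign flipped. Let $Q_s$ be the joint law, under $\theta^s$, of the principal's random seed and everything shown to her. Define
$$\mathcal K=2^{-n}\sum_s\sum_{i=1}^n\mathrm{KL}(Q_s\,\|\,Q_{s^i}).$$
By the chain rule, $\mathcal K$ is a sum of expected contributions of the rounds. A reward from an accepted agent whose context $x$ is shown contributes
$$\sum_{i=1}^n\frac12\Big(\frac{2\kappa x_i}{\sqrt{2n}}\Big)^2=\frac{\kappa^2}n\sum_{i=1}^nx_i^2.\tag{13}$$

The first lemma is an instance of Assouad's method.

**Lemma B.1.** *Suppose the contexts are i.i.d. from a mixture that gives weight at least $1/2$ to the uniform law on the sphere of radius $\rho$ in $\mathbb R^{n+1}$. If $\mathcal K\le n/2$, then the regret averaged over $s$ is at least $T\kappa\rho/(128\sqrt{n+1})$.*

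*Proof.* Let $x$ be uniform on that sphere, and put $\nu=\mathbb E\max\{x_1,0\}$. We have $\mathbb Ex_1^2=\rho^2/(n+1)$ and $\mathbb Ex_1^4\le3\rho^4/(n+1)^2$. Hölder's inequality gives $\nu\ge\rho/(4\sqrt{n+1})$.

Fix a round. Given the seed and the past, the decision is a function $a(x)$. The vector $q=\mathbb E_x[x\,a(x)]$ has norm at most $\nu$, by rotational symmetry. The expected regret on the sphere is therefore
$$\kappa\nu-\langle\theta^s,q\rangle\ge\frac\kappa{2\nu}\Big\|\frac\nu\kappa\theta^s-q\Big\|^2\ge\frac{\kappa\nu}{4n}\,\#\{i\le n:s_iq_i\le0\}.$$
By the inequalities of Pinsker and Jensen, the total variation distance between $Q_s$ and $Q_{s^i}$, averaged over $s$ and $i$, is at most $1/2$. Pairing $s$ with $s^i$ shows that the count has average expectation at least $n/4$. Regret is nonnegative on the rest of the mixture, so each round contributes at least $\kappa\nu/32$. ∎

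The second lemma is a moment comparison of the kind used in [16].

**Lemma B.2.** *Let $U,U'$ be jointly distributed with $|U|,|U'|\le\rho\le1/2$, and let $\varepsilon\sim N(0,1)$ be independent of them. Then the laws of $U+\varepsilon$ and $U'+\varepsilon$ satisfy*
$$\mathrm{KL}(U+\varepsilon\,\|\,U'+\varepsilon)\le2\big(\mathbb E[U-U']\big)^2+36\rho^2\,\mathbb E(U-U')^2.$$

*Proof.* Translate both variables so that $\mathbb EU'=0$. Now $|U|,|U'|\le2\rho\le1$ and $\mathbb EU'^2\le\rho^2$. The density of $U+\varepsilon$ at $y$, divided by $\phi(y)$, is
$$\mathbb Ee^{Uy-U^2/2}=\sum_{j\ge0}\mathbb E[U^j]\,\mathrm{He}_j(y)/j!,$$
where $\mathrm{He}_j$ are the Hermite polynomials. By Jensen's inequality, the corresponding ratio for $U'$ is at least $e^{-\rho^2/2}\ge1/2$. Orthogonality of the Hermite polynomials gives
$$\mathrm{KL}\le\chi^2\le2\sum_{j\ge1}\big(\mathbb EU^j-\mathbb EU'^j\big)^2/j!.$$
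For $j\ge2$ we have $|U^j-U'^j|\le2\rho j|U-U'|$. The claim follows from $\sum_{j\ge2}j^2/j!=2e-1<4.5$. ∎

### B.3 Proof of Theorem 4.2

Let $n+1=\lfloor d_*\rfloor\ge2$. Draw the contexts uniformly from the unit sphere of the first $n+1$ coordinates, and set $\kappa=n/\sqrt{2T}\le1$. By (13), $\mathcal K\le T\kappa^2/n=n/2$. Lemma B.1 gives average regret at least
$$\frac{n\sqrt T}{128\sqrt{2(n+1)}}\ge\frac{\sqrt{d_*T}}{600}.\qquad∎$$

### B.4 Proof of Theorem 4.3

Set $n=d-1$, $\kappa=1$ and $\rho^2=n^3/(14T)$. The condition on $T$ gives $\rho^2\le\delta^2/(56d^3)$, and hence
$$\rho\le\delta/2,\qquad72\rho^2\le1/n,\qquad\rho\sqrt d/\delta\le1/n.\tag{14}$$
With probability $1/2$, the context is drawn from the uniform law $\mu$ on the sphere of radius $\rho$. Otherwise it is the *decoy* $(0,\dots,0,-\delta/2)$. The decoy's gain is $-\delta/(2\sqrt2)$ for every $s$, so it contributes nothing to $\mathcal K$. We may assume that the regret averaged over $s$ is at most $d\sqrt T$, since otherwise the theorem holds.

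**Lenient rounds.** Call a round *lenient* if its acceptance set meets the closed ball of radius $\delta/2$ about the origin. In such a round, let all agents respond lazily, and show the principal the true context.

A lenient policy accepts the decoy, so its expected regret is at least $\delta/6$. The expected number of lenient rounds, averaged over $s$, is therefore at most $6d\sqrt T/\delta\le T/n$. By (13), these rounds contribute at most $T\rho^2/n^2$ to $\mathcal K$.

**The other rounds.** Here every accepted agent on the sphere has to move. We define a *pool* $\mathcal C$ of accepted points of the sphere that the principal cannot tell apart.

In setting (a), the pool consists of all accepted points of the sphere.

In setting (b), an empty acceptance set contributes nothing. Otherwise the set is $\{z:\langle w,z\rangle\ge\tau\}$ with $\|w\|=1$ and $\tau>\delta/2$. Let
$$\mathcal C=\{x:\|x\|=\rho,\ \langle w,x\rangle\ge\tau-\delta+\rho^2/\delta\}.$$
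All agents in $\mathcal C$ report $\tau w$. This is within their budget, because
$$\|\tau w-x\|^2\le(\delta-\rho^2/\delta)^2+\rho^2\le\delta^2.$$
All other agents respond lazily. The accepted points of the sphere outside $\mathcal C$ lie in a slab of width $\rho^2/\delta$. For $d\ge3$, the density of $\langle w,x\rangle$ under $\mu$ is at most $\sqrt d/\rho$. By (14), the slab has measure at most $1/n$.

In both settings, tell the principal whether the context is in $\mathcal C$, and show it to her if it is not. Given the policy, the law of this information does not depend on $s$. Together with the reward, it determines everything she would otherwise observe. By (13), accepted agents outside the pool contribute at most $\rho^2/n^2$ per round.

For the pool, assume $\mu(\mathcal C)>0$ and draw $x$ from $\mu$ conditioned on $\mathcal C$. Apply Lemma B.2 to $U=\langle\theta^s,x\rangle$ and $U'=\langle\theta^{s^i},x\rangle$, for which $U-U'=s_ix_i\sqrt{2/n}$. For every unit vector $e$, Cauchy–Schwarz gives
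$$\mu(\mathcal C)\,\langle e,\mathbb E[x\mid\mathcal C]\rangle^2\le\mathbb E_\mu\langle e,x\rangle^2=\rho^2/d.$$
Summing over $i$ and using (14), the pool contributes at most
$$\frac{2\mu(\mathcal C)}n\Big(2\|\mathbb E[x\mid\mathcal C]\|^2+36\rho^4\Big)\le\frac{4\rho^2}{nd}+\frac{72\rho^4}n\le\frac{5\rho^2}{n^2}$$
per round.

**Combining all rounds.** In total, $\mathcal K\le7T\rho^2/n^2=n/2$. Since $n\ge2d/3$, Lemma B.1 gives average regret at least
$$\frac{T\rho}{128\sqrt d}=\frac{n^{3/2}\sqrt T}{128\sqrt{14d}}\ge\frac{d\sqrt T}{1000}.\qquad∎$$
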